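# Removing Incoherence from Latent Variable Gaussian Graphical Model Estimation via a Few Complete Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a latent variable Gaussian graphical model, the precision matrix of the $d$ observed variables is a sparse matrix plus a matrix of rank at most $r$. The two are usually separated by assuming that the second is incoherent or not spiky. We ask how often the latent variables must be measured to make this assumption unnecessary. Given $n$ ordinary samples and $m$ samples that include the latent variables, we show that the minimax squared Frobenius error of the two components is of order
$$\frac{kd\log(ed/k)+rd}{n}+r\min\Big\{1,\frac{k\log(ed/k)}{m}\Big\},$$
where $k$ is the maximum degree and the latent loadings are arbitrary. For bounded $k$ and $r$, measuring the latent variables in one sample out of $d$ therefore gives the same rate as measuring them always, and a polynomial-time algorithm attains this rate. If only the total number of edges is controlled, the required fraction rises from $1/d$ to $1/\log d$.

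## 1 Introduction

The zeros of a Gaussian precision matrix record conditional independences, and sparsity makes the matrix estimable in high dimensions. Hiding variables destroys this sparsity. If $r$ variables are hidden, the remaining $d$ have precision matrix $\Omega^*=S^*+L^*$, where $S^*$ is sparse and $L^*$ has rank at most $r$. This is the latent variable Gaussian graphical model (LVGGM) of Chandrasekaran et al. (2012).

Samples of the observed variables depend only on the sum $\Omega^*$. Guarantees for the summands therefore require $L^*$ to be spread out. Xu, Ma and Gu (2017), for example, impose a spikiness condition and state the squared error $(s\log d+rd)/n$, where $s$ counts the nonzero entries of $S^*$. No number of such samples can verify a condition of this kind. Xu et al. contrast the LVGGM with conditional and partial graphical models, which need no such condition but must see the latent variables in every sample.

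In this paper we study the designs in between. The latent variables can be measured at a cost, as when an expensive assay is run on part of a cohort. *How many complete samples does it take to replace the spikiness condition?*

The natural guess is pessimistic. The matrix $L^*$ has about $rd$ free parameters, and only the $m$ complete samples distinguish it from $S^*$, which suggests a price of $rd/m$. We prove that the price is $rk\log(ed/k)/m$ for graphs of maximum degree $k$. Each latent variable costs as much as one ordinary vertex of degree $k$, even if it is adjacent to every observed variable.

The reason is geometric. Two decompositions of the same matrix differ by a matrix that has sparse rows and rank at most $2r$. Such a matrix is determined by $2r$ of its rows, hence by $O(kr)$ numbers. We show that this count survives noise with the loss of only a constant factor. We also give a matching lower bound and a polynomial-time algorithm, and we treat the total sparsity constraint used by Xu et al.

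Section 2 discusses earlier work. Section 3 describes the estimator and the algorithm, Section 4 states the results, and Section 5 concludes. The paper is theoretical, and all proofs are in the appendices.

**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The largest absolute entry of $A$ is $\|A\|_{\infty,\infty}$, its number of nonzero entries is $\|A\|_{0,0}$, and its $i$th row is $A_i$. The degree $\deg A$ is the largest number of nonzero off-diagonal entries in a row. Distances between matrices are Frobenius distances. A set is $t$-separated if its pairwise distances are at least $t$. Positive constants $c,C$ depend only on the eigenvalue bound $\nu$ and may change between occurrences. Throughout, $d\ge2$, $1\le k,r\le d$, and
$$\kappa=k\log(ed/k)\ \ge\ \log(ed).$$

## 2 Related Work

Chandrasekaran et al. (2012) and Meng et al. (2014) analyzed convex estimators of the LVGGM under incoherence conditions on the Fisher information. Ren and Zhou (2012) assumed delocalized eigenvectors, and the recent Frobenius bounds of Peng and Shen (2026) also depend on an incoherence parameter. Vinyes and Obozinski (2018) allow sparse loadings whose supports are much larger than the degree. For noisy matrix decomposition, Agarwal et al. (2012) showed that the spikiness bound $\|L^*\|_{\infty,\infty}\le\alpha/d$ leaves an error of order $\alpha^2s/d^2$ that does not vanish with the noise. None of these works uses measurements of the latent variables.

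A second line of work conditions on covariates that are always recorded (Yin and Li, 2011; Yuan and Zhang, 2014). Here such methods can use only the complete samples, for which the optimal rate is $d(\kappa+r)/m$. Frot et al. (2019) combine variables that are always recorded with others that never are. Transfer learning for graphical models (Li et al., 2023) pools two samples whose precision matrices have a sparse discrepancy, whereas $L^*$ may be dense. We know of no earlier minimax result for our design.

Our tools come from several places. Estimation through local metric dimension is due to Le Cam (1973) and Birgé (1983). Lemma A.3 is a CUR approximation in the style of Boutsidis and Woodruff (2017), built on a theorem of Boutsidis et al. (2014). Covering bounds like Lemma A.2 are known in real algebraic geometry (Yomdin and Comte, 2004), and we derive the form we need from Warren (1968). The algorithm combines the maximum-volume sampling argument of Chierichetti et al. (2017), the reweighting scheme of Clarkson (1995), the use of Helly's theorem to discard constraints (Amaldi and Kann, 1998), and CLIME (Cai et al., 2011).

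## 3 The Proposed Estimator and Algorithm

### 3.1 Latent Variable GGMs with Complete Samples

Let $(X_O,X_L)\in\mathbb R^d\times\mathbb R^r$ be centered Gaussian with precision matrix $\widetilde\Omega$. The precision matrix of $X_O$ is
$$\Omega^*=S^*+L^*,\qquad S^*=\widetilde\Omega_{OO},\qquad L^*=-\widetilde\Omega_{OL}\widetilde\Omega_{LL}^{-1}\widetilde\Omega_{LO}.$$
Since $L^*$ is negative semidefinite, we factor low-rank components as $-ZZ^\top$ with $Z\in\mathbb R^{d\times r}$.

We observe $n$ copies of $X_O$, with sample covariance $\widehat\Sigma$. We also observe $m$ copies of $(X_O,X_L)$, called *complete samples*. All samples are independent.

Given $X_L$, the vector $X_O$ has mean linear in $X_L$ and covariance $(S^*)^{-1}$. Stack the complete samples as the rows of $\mathbf X_O$ and $\mathbf X_L$. For $m>r$, use $\mathbf X_L$ to choose $Q\in\mathbb R^{m\times(m-r)}$ with orthonormal columns and $Q^\top\mathbf X_L=0$. The rows of $Q^\top\mathbf X_O$ are then $m-r$ independent $N(0,(S^*)^{-1})$ vectors. Let $\widehat\Gamma$ be their sample covariance.

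### 3.2 The Proposed Estimator

Let $\mathcal S$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[1/\nu,\nu]$. Define
$$\mathcal P=\{(S,L):\ S\in\mathcal S,\ S+L\in\mathcal S,\ \deg S\le k,\ L\preceq0,\ \operatorname{rank}L\le r\},$$
$$\mathcal F(\Omega,\delta)=\{S:\ (S,L)\in\mathcal P\text{ and }\|S+L-\Omega\|_F\le\delta\text{ for some }L\}.$$
The set $\mathcal F$ describes the ambiguity that remains when the sum is known to accuracy $\delta$.

For $\mathcal M\subseteq\mathcal S$, fix a maximal $\epsilon$-separated subset. Let $\mathrm{ML}(\mathcal M,\epsilon,\Sigma)$ minimize $\operatorname{tr}(\Sigma B)-\log\det B$ over $B$ in this subset. Our estimator has two stages:
$$\widehat\Omega=\mathrm{ML}\big(\{S+L:(S,L)\in\mathcal P\},\epsilon_1,\widehat\Sigma\big),\qquad \widehat S=\mathrm{ML}\big(\mathcal F(\widehat\Omega,\delta),\epsilon_2,\widehat\Gamma\big).\tag{3.1}$$
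We take $\widehat L$ to be any matrix that witnesses $\widehat S\in\mathcal F(\widehat\Omega,\delta)$. For sufficiently large constants, the tuning parameters are
$$\epsilon_1^2=C_1d(\kappa+r)/n,\qquad\delta=C_2\epsilon_1,\qquad\epsilon_2=72\delta+\sqrt{C_3r\kappa/m}.$$

### 3.3 The Proposed Algorithm

The search in (3.1) is exponentially large. Algorithm 1 instead looks for a few rows of the empirical precision matrix that explain every row, apart from a few entries. This determines most columns of $S^*$, and the complete samples repair the others. With sufficiently large $C$, set
$$\tau=C\sqrt{\log d/n},\qquad\lambda=C\sqrt{\log d/m},\qquad\tau'=2\nu\lambda\sqrt{k+1},\qquad a=3r^2,$$
$$K_1=(r+1)(k+1),\quad\eta_1=(r+1)\tau,\quad K_2=(1+r(a+1))K_1,\quad\eta_2=(r+1)\eta_1.$$

**Algorithm 1** (Fit and repair)

1. Set $Y=(n-d+1)(n\widehat\Sigma)^{-1}$ and $w_1=\dots=w_d=1$.
2. Repeat at most $\lceil6r\log d\rceil$ times:
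   - Draw a list $A$ of $a$ independent indices, with probabilities proportional to $w$.
   - If $\mathrm{Fit}(i,A,K_2,\eta_2)$ accepts every $i$, let $\widetilde L$ consist of the returned rows and go to Step 3.
   - Otherwise, double $w_i$ for every $i$ rejected by $\mathrm{Fit}(i,A,K_1,\eta_1)$.
3. Let column $j$ of $\check S$ minimize $\|\beta\|_1$ subject to $\|\widehat\Gamma\beta-e_j\|_\infty\le\lambda$.
4. Project each entry of $Y-\widetilde L$ onto $[\check S_{ij}-\tau',\check S_{ij}+\tau']$. Keep the $k+1$ largest magnitudes in each column and set the rest to zero. Average with the transpose to obtain $\widehat S$.
5. Output $\widehat S$ and a best rank-$r$ Frobenius approximation $\widehat L$ of $Y-\widehat S$.

**Algorithm 2** ($\mathrm{Fit}(i,A,K,\eta)$, where $A=(u_1,\dots,u_a)$)

1. Form the $d$ constraints $|Y_{ij}-\sum_lx_lY_{u_lj}|\le\eta$ on $x\in\mathbb R^a$.
2. Repeat $K$ times: if the remaining constraints are infeasible, discard an inclusion-minimal infeasible subfamily.
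3. If some $x$ satisfies the remaining constraints, accept and return $\sum_lx_lY_{u_l}$. Otherwise reject.

The output is arbitrary if Step 2 or Step 3 of Algorithm 1 fails. A minimal infeasible subfamily can be found with $d$ linear programs. The running time is therefore polynomial, with an exponent independent of $k$ and $r$.

## 4 Main Theory

We use two assumptions. Neither restricts the pattern of the loadings or bounds the nonzero singular values of $L^*$ from below.

**Assumption 4.1.** The eigenvalues of $\widetilde\Omega$ lie in $[1/\nu,\nu]$ for a constant $\nu\ge2$.

**Assumption 4.2.** $\deg S^*\le k$.

By eigenvalue interlacing for $\widetilde\Omega$ and its inverse, they imply $(S^*,L^*)\in\mathcal P$.

**Definition 4.3.** A set has *dimension at most $D$ above scale $\epsilon$* if, for every positive $t\ge\epsilon$, each of its $t$-separated subsets of diameter at most $4t$ has at most $e^D$ elements.

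The following deterministic theorem measures how far a decomposition can be from identifiable.

**Theorem 4.4.** Let $kr\le d$. For every symmetric $\Omega$ and every $\delta\ge0$, the set $\mathcal F(\Omega,\delta)$ has dimension at most $Cr\kappa$ above scale $72\delta$.

Write $\mathrm{Err}=\|\widehat S-S^*\|_F^2+\|\widehat L-L^*\|_F^2$ and
$$\Psi=\frac{d(\kappa+r)}n+r\min\Big\{1,\frac\kappa m\Big\}.$$

**Theorem 4.5.** Suppose that Assumptions 4.1 and 4.2 hold, $kr\le d$ and $m\ge2r$. With probability at least $1-2/d$, the estimator (3.1) satisfies $\mathrm{Err}\le C\Psi$.

**Theorem 4.6.** Let $d\ge C$, $12kr\le d$, $n\ge\max\{d,k\kappa\}$ and $0\le m\le n$. For every estimator, some model satisfying Assumptions 4.1 and 4.2 gives $\mathrm{Err}\ge c\Psi$ with probability at least $1/2$.

**Remark 4.7.** The proof of Theorem 4.6 shows that the first term of $\Psi$ remains necessary when all samples are complete. Suppose that this term is $o(r)$ and $m\ge2r$. The complete-data rate is then attained if and only if
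$$\frac mn\gtrsim\frac{\min\{r,\ k\log(ed/k)\}}d.$$
With one latent variable, the required fraction is of order $1/d$, whatever the degree.

The next theorem concerns the polynomial-time algorithm.

**Theorem 4.8.** Suppose that Assumptions 4.1 and 4.2 hold, $n\ge Cd$ and $m\ge2r+2\log d$. With probability at least $1-C/d$, Algorithm 1 satisfies
$$\mathrm{Err}\le Cr^8\Big(\frac{kd\log d}n+\frac{k^3\log d}m\Big).$$

**Remark 4.9.** For bounded $k$ and $r$, this matches Theorem 4.6, including the logarithms. We have not optimized the powers of $k$ and $r$.

Xu et al. (2017) constrain the total number of nonzero entries. This permits hubs, which change the answer.

**Theorem 4.10.** Replace Assumption 4.2 by $\|S^*\|_{0,0}\le s$, and put $\psi=(s\log d+rd)/n$.

(a) If $m\ge2r$, an estimator of the form (3.1) satisfies, with probability at least $1-2/d$,
$$\mathrm{Err}\le C\Big(\psi+\min\Big\{r,\ \frac{rd}m,\ \sqrt{r\psi}+\frac{\sqrt{rs}\,(r+\log d)}m\Big\}\Big).$$

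(b) Let $d\ge C$, $s\ge3d$ and $n\ge\max\{d,m\}$. For every estimator, some model in this class gives, with probability at least $1/2$,
$$\mathrm{Err}\ge c\Big(\frac{d\log d}n+\min\Big\{1,\ \frac dm,\ \sqrt{\frac dn}+\frac{\sqrt d\log d}m\Big\}\Big).$$

**Remark 4.11.** For bounded $r$ and $s\asymp d$, the two bounds agree within a factor $\sqrt{\log d}$. If also $n\gg d\log^2d$, they show that the rate $d\log d/n$ is attained if and only if $m/n\gtrsim1/\log d$. The slow term $\sqrt{d/n}$ comes from a single hub that imitates a latent variable, much as in the Heywood cases of factor analysis.

## 5 Conclusions

Under a degree bound, the ambiguity in a sparse plus low-rank decomposition has dimension $O(rk\log(ed/k))$. A small fraction of complete samples resolves it, and we determined that fraction up to constants. We have not shown that the exact rate is attainable in polynomial time when $k$ or $r$ grows. The range $m<2r$ and the exact rate under a general total sparsity constraint are also left open.

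## A Proof of Main Theoretical Results

We first state four lemmas, which are proved in Appendix B.

**Lemma A.1.** Let $\mathcal M\subseteq\mathcal S$ have dimension at most $D\ge1$ above scale $\epsilon$. Let $\Sigma_N$ be the sample covariance of $N$ independent centered Gaussian vectors with precision matrix $B^*\in\mathcal M$. If $N\epsilon^2\ge D$, then $\|\mathrm{ML}(\mathcal M,\epsilon,\Sigma_N)-B^*\|_F\le C\epsilon$ with probability at least $1-e^{-D}$.

A *$(J,p,\Delta)$-family* is a union of at most $J$ sets of the form $\{P(x)/q(x):x\in\mathbb R^p,\ q(x)>0\}$. Here $P$ is a matrix of polynomials and $q$ is a polynomial, all of degree at most $\Delta$, and $p,\Delta\ge1$.

**Lemma A.2.** If every element of $\mathcal M$ is within $\eta$ of a fixed $(J,p,\Delta)$-family, then $\mathcal M$ has dimension at most $C(\log J+p\log(2\Delta))$ above scale $4\eta$.

**Lemma A.3.** Let $T$ be symmetric, with at most $h$ nonzero entries per row, and within $\eta$ of a matrix of rank at most $\rho$. There are a matrix $G$ made of at most $4\rho$ columns of $T$, and a diagonal $W\succeq0$ with at most $16\rho$ nonzero entries, such that $G^\top WG\succ0$ and
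$$T'=G(G^\top WG)^{-1}G^\top WT\quad\text{satisfies}\quad\|T-T'\|_F\le9\eta.$$
If $G$ is empty, $T'$ is read as zero. In particular, $T'$ has at most $4\rho h$ nonzero rows.

**Lemma A.4.** In the setting of Theorem 4.8, with probability at least $1-C/d$,
$$\|Y-\Omega^*\|_{\infty,\infty}\le\tau,\qquad\|Y-\Omega^*\|_2\le C\sqrt{d/n},\qquad\|\check S-S^*\|_{\infty,\infty}\le\tau'.$$

### A.1 Proof of Theorem 4.4

We may assume that $\mathcal F(\Omega,\delta)$ contains some $S_0$. For any other element $S$, the difference $T=S-S_0$ has at most $2k+1\le3k$ nonzero entries per row. It lies within $2\delta$ of a matrix of rank at most $2r$. By Lemma A.3, $S$ is within $18\delta$ of
$$S_0+G(G^\top WG)^{-1}G^\top R,\qquad R=WT.\tag{A.1}$$
Here $G$ has at most $8r$ columns, and $W$ and $R$ are supported on a common set of at most $32r$ rows. Each column of $G$ and each row of $R$ has at most $3k$ nonzero entries.

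Fix the number of columns of $G$ and the supports of $G$, $W$ and $R$. Treat the entries on these supports as free variables, of which there are at most $Ckr$. By Cramer's rule, (A.1) is a ratio of polynomials of degree at most $24r$, with denominator $\det(G^\top WG)>0$.

There are at most $e^\kappa$ subsets of $\{1,\dots,d\}$ of size at most $k$, and hence at most $e^{3\kappa}$ of size at most $3k$. The number of support choices is thus at most
$$(8r+1)(d+1)^{32r}e^{120r\kappa}\le e^{Cr\kappa}.$$
Lemma A.2 gives dimension at most $C(r\kappa+kr\log(48r))$ above scale $72\delta$. Since $r\le d/k$, this is at most $Cr\kappa$. ∎

### A.2 Proof of Theorem 4.5

The sums $S-ZZ^\top$ with $\deg S\le k$ form an $(e^{d\kappa},\,d(k+1+r),\,2)$-family. By Lemma A.2 with $\eta=0$, the first-stage set has dimension at most $Cd(\kappa+r)$ at every scale. Lemma A.1 gives $\|\widehat\Omega-\Omega^*\|_F\le\delta$ with probability at least $1-1/d$.

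Condition on such a value of $\widehat\Omega$. Then $S^*\in\mathcal F(\widehat\Omega,\delta)$. The matrix $\widehat\Gamma$ is independent of $\widehat\Omega$ and is based on $m-r\ge m/2$ vectors. Theorem 4.4 and Lemma A.1 give $\|\widehat S-S^*\|_F\le C\epsilon_2$ with conditional probability at least $1-1/d$. Moreover,
$$\|(\widehat S-S^*)+(\widehat L-L^*)\|_F\le2\delta,\tag{A.2}$$
so $\mathrm{Err}\le C(\delta^2+r\kappa/m)$.

Every pair in $\mathcal P$ has $\|L\|_2\le\nu$, so $\|\widehat L-L^*\|_F\le2\nu\sqrt r$. With (A.2), this gives $\mathrm{Err}\le C(\delta^2+r)$ as well. ∎

### A.3 Proof of Theorem 4.6

We use models of the form
$$\widetilde\Omega=\begin{pmatrix}S&Z\\Z^\top&I_r\end{pmatrix},\qquad\|S-I\|_2\le\tfrac14,\quad\|Z\|_2\le\tfrac14.$$
They satisfy Assumption 4.1 and have $L=-ZZ^\top$. By (B.1) below, the laws of the data under two such models satisfy
$$\mathrm{KL}\le C\big(n\|\Omega-\Omega'\|_F^2+m\|S-S'\|_F^2+m\|Z-Z'\|_F^2\big).\tag{A.3}$$
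If the top $r\times r$ blocks of $Z$ and $Z'$ both equal $I_r/8$, then
$$\tfrac18\|Z-Z'\|_F\le\|L-L'\|_F\le\tfrac12\|Z-Z'\|_F.\tag{A.4}$$
The first inequality holds because the first $r$ rows of $ZZ^\top$ equal $Z^\top/8$.

We index the models by codes. A Hamming ball of radius $p/8$ in $\{1,\dots,q\}^p$ contains at most $2^{0.55p}(q-1)^{p/8}$ words. Greedy selection therefore extracts $M\ge q^{p/4}$ words at pairwise distance greater than $p/8$ from either of the following:

- any set of at least $(q/2)^p$ words, if $q\ge6$;
- any set of at least $2^{p-1}$ words, if $q=2$ and $p\ge5$.

In each family below, $M\ge16$ for large $d$. Choosing the constant $c_0$ small makes the norm constraints hold and makes every pairwise divergence at most $\frac14\log M$. Lemma C.3 then applies. In the first two families, we set aside $k$ disjoint cells of $q=\lfloor d/(2k)\rfloor\ge6r$ vertices each, avoiding the first $r$ vertices. Note that $\log q\asymp\log(ed/k)$.

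**Family 1.** Each latent variable $l$ selects one vertex from every cell, and no vertex is selected twice. The selections are words of length $p=kr$, and there are at least $(q/2)^p$ of them. Column $l$ of $Z$ has entry $1/8$ at vertex $l$, entry $\theta$ at its selected vertices, and zeros elsewhere, where
$$\theta^2=c_0\min\{1/k,\ \log(ed/k)/m\}.$$
Put $S=I+ZZ^\top$. The columns of $Z$ have disjoint supports of size $k+1$, so $\deg S\le k$ and $\|Z\|_2^2\le1/64+c_0$. Every model has $\Omega=I$. By (A.3) and (A.4), the divergences are at most $Cmp\theta^2$. The squared separation is at least $cp\theta^2\asymp r\min\{1,\kappa/m\}$.

**Family 2.** Take $k$ further disjoint groups of $\lfloor q/2\rfloor$ vertices outside the cells. For each group and each cell, choose an injection from the group to the cell. These choices define bipartite graphs of degree at most $k$. They form at least $(q/2)^p$ words of length $p=k^2\lfloor q/2\rfloor\asymp kd$.

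Let $Z=0$, and let $S-I$ be $\theta$ times the adjacency matrix, with $\theta^2=c_0\log(ed/k)/n$. Then $\|S-I\|_2\le k\theta\le\sqrt{c_0}$. The divergences are at most $Cnp\theta^2$, and the squared separation is at least $cp\theta^2\asymp d\kappa/n$.

**Family 3.** Let $S=I$, and let $Z$ consist of $I_r/8$ stacked above $\theta V$, where $V\in\{\pm1\}^{(d-r)\times r}$ and $\theta^2=c_0/n$. Since $\mathbb E\|V\|_2\le C\sqrt d$ for uniform signs, at least half of these matrices have $\|V\|_2\le2C\sqrt d$. Select the code from that half, with $p=(d-r)r$. As $n\ge d$, we have $\|Z\|_2\le1/4$. The divergences are at most $Cnp\theta^2$, and the squared separation is at least $cp\theta^2\asymp rd/n$.

The largest of the three resulting bounds is at least $c\Psi$. ∎

### A.4 Proof of Theorem 4.8

Condition on data satisfying Lemma A.4. Call a vector *$(K,\eta)$-small* if at most $K$ of its entries exceed $\eta$ in magnitude. Both parameters add when vectors are added, and multiplying by a scalar in $[-1,1]$ preserves smallness. Each $Y_i-L_i^*$ is $(k+1,\tau)$-small.

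Any finite list of vectors of rank at most $\rho$ contains a *spanner*: at most $\rho$ of its vectors that express all the others with coefficients in $[-1,1]$. To see this, choose a basis of maximum volume from the list and apply Cramer's rule. If $L_i^*=\sum_ux_uL_u^*$ with at most $r$ terms and $|x_u|\le1$, then
$$Y_i-\sum_ux_uY_u\quad\text{is }(K_1,\eta_1)\text{-small}.\tag{A.5}$$

**Step 1: Algorithm 2.** Suppose that some $x$ leaves a $(K,\eta)$-small residual. Every discarded subfamily contains a constraint violated by this $x$, so the algorithm accepts. Conversely, by Helly's theorem each discarded subfamily has at most $a+1$ members. An accepted row therefore has an $((a+1)K,\eta)$-small residual.

**Step 2: The loop stops.** Consider the reweighting process run for all $t=\lceil6r\log d\rceil$ rounds, ignoring the stopping rule. Among $a+1$ independently drawn rows of $L^*$, all but at most $r$ are combinations of at most $r$ of the others, with coefficients in $[-1,1]$. By exchangeability, (A.5) and Step 1, the expected fraction of weight doubled in a round is at most $r/(a+1)\le1/(3r)$. The expected final total weight is thus at most $de^{t/(3r)}$.

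Fix a spanner $A^*$ of the rows of $L^*$. If every round rejects some member of $A^*$, the total weight reaches $2^{t/r}$. By Markov's inequality, this has probability at most
$$de^{t/(3r)}2^{-t/r}\le de^{-t/(3r)}\le1/d.$$

Otherwise, in some round every $Y_u$ with $u\in A^*$ is fitted by the rows in $A$ with an $((a+1)K_1,\eta_1)$-small residual. Substitute these fits into (A.5), applied with $A^*$. Every row of $Y$ then has a fit with a $(K_2,\eta_2)$-small residual. Hence the loop stops in this round or earlier.

**Step 3: Most columns are accurate.** When the loop stops, $\widetilde L-L^*$ has rank at most $a+r\le4r^2$. Its rows are $((a+1)K_2+k+1,\ \eta_2+\tau)$-small, hence $(Ckr^6,5r^2\tau)$-small.

Choose a spanner of these rows. Let $J$ be the set of columns in which some spanner row exceeds $5r^2\tau$ in magnitude. Then $|J|\le Ckr^8$, and outside these columns all entries of $\widetilde L-L^*$ are at most $20r^4\tau$ in magnitude. Consequently,
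$$|(Y-\widetilde L-S^*)_{ij}|\le21r^4\tau\qquad\text{for all }i\text{ and all }j\notin J.$$

**Step 4: Repair.** Each interval in Step 4 of Algorithm 1 contains $S^*_{ij}$. Projection therefore increases no entrywise error and makes every such error at most $2\tau'$.

Suppose that a column has entrywise error at most $b$ before truncation. If a coordinate in its true support is dropped, some coordinate outside the true support is kept. The dropped estimate then has magnitude at most $b$, and its true value has magnitude at most $2b$. So the truncated column has at most $2(k+1)$ errors, each at most $2b$. Symmetrization does not increase the Frobenius error, and we obtain
$$\|\widehat S-S^*\|_F^2\le8(k+1)\big(d(21r^4\tau)^2+|J|(2\tau')^2\big)\le Cr^8\Big(\frac{kd\log d}n+\frac{k^3\log d}m\Big).$$

Finally, the optimality of $\widehat L$ gives $\|\widehat L-L^*\|_F^2\le2\langle\widehat L-L^*,\,Y-\Omega^*+S^*-\widehat S\rangle$. Hence
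$$\|\widehat L-L^*\|_F\le2\sqrt{2r}\,\|Y-\Omega^*\|_2+2\|\widehat S-S^*\|_F,$$
and Lemma A.4 completes the proof. ∎

### A.5 Proof of Theorem 4.10

**Part (a).** Define $\mathcal P$ and $\mathcal F$ with the new sparsity constraint. The sums now lie in a $((d^2+1)^s,\,s+rd,\,2)$-family. As in Section A.2, the first stage succeeds with $\delta^2=C\psi$, and then $\mathrm{Err}\le C(\psi+r)$. We bound the dimension of $\mathcal F=\mathcal F(\widehat\Omega,\delta)$ in two ways.

First, every $S\in\mathcal F$ is within $\delta$ of some $\widehat\Omega+ZZ^\top$ with $\|Z\|_2^2\le\nu$. By Lemma A.2, the dimension is at most $Crd$ above scale $4\delta$.

Second, fix one such pair $(S_0,Z_0)$, take any other $(S,Z)$, and put $T=S-S_0$. Then $T$ is within $2\delta$ of $ZZ^\top-Z_0Z_0^\top$. Let $h=\lceil\sqrt{s/r}\rceil$, and note that $s\ge d\ge r$. At most $2s/h$ rows of $T$ have more than $h$ nonzero entries. Delete these rows and the matching columns, and apply Lemma A.3 to the remaining matrix with $\rho=2r$.

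Let $I$ consist of the deleted rows and the nonzero rows of $T'$. Then $|I|\le18\sqrt{rs}$ and $\|T_{I^cI^c}\|_F\le18\delta$. It follows that
$$\|(ZZ^\top-Z_0Z_0^\top)_{I^cI^c}\|_*\le20\sqrt{2r}\,\delta.$$
By Lemma C.4, we may rotate the columns of $Z$ so that $\|(Z-Z_0)_{I^c}\|_F^2\le20\sqrt{2r}\,\delta$.

Let $Z'$ agree with $Z$ on the rows in $I$ and with $Z_0$ on the others. Since $\|Z'\|_2\le2\sqrt\nu$, the matrix $S$ is within
$$\eta=\delta+C(\sqrt r\,\delta)^{1/2}$$
of $\widehat\Omega+Z'Z'^\top$. These matrices form a family with at most $18r\sqrt{rs}$ variables, degree $2$, and $\log J\le C\sqrt{rs}\log d$. So $\mathcal F$ has dimension at most $C\sqrt{rs}(r+\log d)$ above scale $4\eta$.

Tune $\epsilon_2$ according to whichever bound gives the smaller value. Lemma A.1 and (A.2) give the claim.

**Part (b).** Let only the first column of $Z$ be nonzero. Family 1 with one latent variable and $k=\lfloor\sqrt d\rfloor$ has $\|S\|_{0,0}\le3d$, places no condition on $n$, and gives $c\min\{1,\sqrt d\log d/m\}$. Family 2 with $k=1$ gives $cd\log d/n$.

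For the remaining term, let $v_1=0$, and let $(v_2,\dots,v_d)$ range over a binary sign code as in Section A.3. Take the first column of $Z$ to be $z=e_1/8+\theta v$, and set
$$S=I+zz^\top-\theta^2vv^\top,\qquad d\theta^2=c_0\min\{d/m,\sqrt{d/n}\}.$$
The graph of $S$ is a star, so $\|S\|_{0,0}\le3d$. Also $\Omega=I-\theta^2vv^\top$. By (A.3), the divergences are at most $C(nd^2\theta^4+md\theta^2)\le Cc_0d$, while $\log M\ge cd$. The squared separation of the matrices $S$ is at least $cd\theta^2$. Lemma C.3 gives the bound $c\min\{d/m,\sqrt{d/n}\}$, and the three bounds together prove (b). ∎

## B Proof of Supporting Lemmas

### B.1 Proof of Lemma A.1

Let $\Sigma=(B^*)^{-1}$ and $f(B)=\operatorname{tr}(\Sigma B)-\log\det B$. On the convex set $\mathcal S$, the Hessian of $f$ lies between $\nu^{-2}$ and $\nu^2$, and $\nabla f(B^*)=0$. Hence
$$\frac{\|B-B^*\|_F^2}{2\nu^2}\le f(B)-f(B^*)=2\,\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,B^{-1})\big)\le\frac{\nu^2}2\|B-B^*\|_F^2.\tag{B.1}$$

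Let $\mathcal N$ be the maximal separated set, and choose $B_0\in\mathcal N$ within $\epsilon$ of $B^*$. If $B\in\mathcal N$ and $u=\|B-B_0\|_F\ge4\nu^2\epsilon$, then (B.1) gives $f(B)-f(B_0)\ge u^2/(16\nu^2)$. The matrix $B$ can be selected only if
$$\langle\Sigma-\Sigma_N,B-B_0\rangle\ge u^2/(16\nu^2).$$
The left side has the law of $N^{-1}\sum_{i\le N}\sum_l\mu_l(1-g_{il}^2)$, where the $g_{il}$ are independent standard normals, $\sum_l\mu_l^2\le\nu^2u^2$ and $|\mu_l|\le\nu^2$. By Bernstein's inequality, this event has probability at most $2e^{-cNu^2}$.

A subset of $\mathcal N$ of diameter at most $2^{j+1}\epsilon$ has at most $e^{jD}$ points. For $j=1$ this is the hypothesis. For the induction step, cover a set of diameter at most $4t$ by the at most $e^D$ balls of radius $t$ centered at a maximal $t$-separated subset.

Now sum over the shells $2^{j-1}\epsilon<u\le2^j\epsilon$ with $j\ge j_0$. Since $N\epsilon^2\ge D\ge1$, a sufficiently large constant $j_0$ makes the total probability at most
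$$\sum_{j\ge j_0}2\exp(jD-c4^{j-1}D)\le e^{-D}.\qquad∎$$

### B.2 Proof of Lemma A.2

Take $M\ge2$ points of $\mathcal M$ that are $t$-separated with diameter at most $4t$, where $t\ge4\eta$. Replace them by points $x_1,\dots,x_M$ of the family within distance $\eta$. These are $b$-separated with diameter at most $9b$, where $b=t/2$.

Put $y_i=(x_i-x_1,9b)$. Each $y_i$ has norm at most $9\sqrt2\,b$, and any two span a parallelogram of area at least $9b^2$. The sine of the angle between them is therefore at least $1/18$. A standard Gaussian linear functional gives them opposite signs with probability at least $1/(18\pi)>1/60$.

Draw $h=\lceil120\log M\rceil+p$ independent such functionals. The expected number of pairs that none of them separates is at most $\binom M2e^{-h/60}<1$. So there are $h$ affine functions $\phi_l$ that give the $x_i$ distinct sign vectors with no zero entries.

On each piece of the family, $\phi_l(P/q)$ has the sign of $q\,\phi_l(P/q)$, a polynomial of degree at most $\Delta$. Lemma C.2 gives $M\le J(4e\Delta h/p)^p$. With $y=(\log M)/p$, this implies
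$$y\le(\log J)/p+\log(4e\Delta)+\log(120y+2).$$
Since $\log(120y+2)\le y/2+C$, the claim follows. ∎

### B.3 Proof of Lemma A.3

Suppose that $T=UX+E$, where $U$ has $b$ orthonormal columns. Apply Lemma C.1 to the rows of $U$ and $E$ with $t=4b$, or take $W=I$ if there are fewer than $4b$ rows. We obtain a diagonal $W\succeq0$ with at most $4b$ nonzero entries such that
$$U^\top WU\succeq I/4,\qquad\|W^{1/2}E\|_F\le\|E\|_F.$$
In particular $\|(U^\top WU)^{-1}U^\top W^{1/2}\|_2\le2$, so
$$\|T-U(U^\top WU)^{-1}U^\top WT\|_F=\|E-U(U^\top WU)^{-1}U^\top WE\|_F\le3\|E\|_F.\tag{B.2}$$

Apply (B.2) first to the given approximation of rank at most $\rho$. It produces a matrix $T_1$ within $3\eta$ of $T$ whose rows lie in the span of at most $4\rho$ rows of $T$. By symmetry, $T_1^\top$ is also within $3\eta$ of $T$, and its columns lie in the span of the corresponding columns of $T$.

Let $G$ be a basis of this span chosen from those columns, and let $U$ be an orthonormal basis of the same space. Apply (B.2) again, with $E=T-T_1^\top$. Since $U(U^\top WU)^{-1}U^\top=G(G^\top WG)^{-1}G^\top$, this gives the required $T'$. Each nonzero row of $T'$ corresponds to a nonzero row of $G$, and there are at most $4\rho h$ of these. ∎

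### B.4 Proof of Lemma A.4

By Lemma C.5 and chi-square concentration, each unit vector $v$ satisfies
$$\mathbb P\big(|v^\top(Y-\Omega^*)v|>C\sqrt{x/n}\big)\le2e^{-x}\qquad(1\le x\le cn).$$
For the entrywise bound, take $x=4\log d$ and a union bound over the vectors $e_i$ and $(e_i+e_j)/\sqrt2$. For the spectral bound, take $x=4d$ and a $1/4$-net of the sphere with at most $9^d$ points.

Each entry of $\widehat\Gamma S^*-I$ is an average of $m-r\ge\max\{m/2,\log d\}$ independent centered products of Gaussians with bounded variances. Bernstein's inequality gives $\|\widehat\Gamma S^*-I\|_{\infty,\infty}\le\lambda$ with probability at least $1-C/d$.

On this event $S^*e_j$ is feasible in Step 3 of Algorithm 1. Every row and column of $S^*$ has $\ell_1$ norm at most $\nu\sqrt{k+1}$, so the minimizer $\beta$ does too. The identity
$$\beta-S^*e_j=S^*(\widehat\Gamma\beta-e_j)+(I-S^*\widehat\Gamma)\beta$$
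now yields $\|\beta-S^*e_j\|_\infty\le2\nu\lambda\sqrt{k+1}=\tau'$. ∎

## C Auxiliary Lemmas

**Lemma C.1** (Boutsidis et al., 2014, dual set spectral-Frobenius sparsification). Let $u_1,\dots,u_N\in\mathbb R^b$ satisfy $\sum_iu_iu_i^\top=I$, and let $y_1,\dots,y_N$ be arbitrary vectors. For every integer $t$ with $b<t\le N$, there are weights $w_i\ge0$, at most $t$ of them nonzero, such that
$$\sum_iw_iu_iu_i^\top\succeq(1-\sqrt{b/t})^2I,\qquad\sum_iw_i\|y_i\|_2^2\le\sum_i\|y_i\|_2^2.$$

**Lemma C.2** (Warren, 1968). If $h\ge p$, then $h$ real polynomials of degree at most $\Delta$ in $p$ variables realize at most $(4e\Delta h/p)^p$ sign vectors in $\{\pm1\}^h$.

**Lemma C.3** (Fano's inequality). Suppose that $M\ge16$ parameters are $2\epsilon$-separated, and that their data distributions have pairwise Kullback–Leibler divergences at most $\frac14\log M$. Then every estimator has error at least $\epsilon$ with probability at least $1/2$ under one of them.

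**Lemma C.4** (Powers and Størmer, 1970; Bhatia et al., 2019). Let $Z,Z_0$ have the same size, and put $A=ZZ^\top$ and $B=Z_0Z_0^\top$. Then
$$\min_{O\text{ orthogonal}}\|ZO-Z_0\|_F^2\le\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*.$$

**Lemma C.5** (Muirhead, 1982, Section 3.2). For $n\ge d$ and fixed $v\ne0$, the ratio $v^\top\Omega^*v\,/\,v^\top(n\widehat\Sigma)^{-1}v$ has the $\chi^2_{n-d+1}$ distribution.

## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Ann. Statist.* 40.

Amaldi, E. and Kann, V. (1998). On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoret. Comput. Sci.* 209.

Bhatia, R., Jain, T. and Lim, Y. (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

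Boutsidis, C., Drineas, P. and Magdon-Ismail, M. (2014). Near-optimal column-based matrix reconstruction. *SIAM J. Comput.* 43.

Boutsidis, C. and Woodruff, D. P. (2017). Optimal CUR matrix decompositions. *SIAM J. Comput.* 46.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106.

Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40.

Chierichetti, F., Gollapudi, S., Kumar, R., Lattanzi, S., Panigrahy, R. and Woodruff, D. P. (2017). Algorithms for $\ell_p$ low-rank approximation. *ICML*.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.

Frot, B., Jostins, L. and McVean, G. (2019). Graphical model selection for Gaussian conditional random fields in the presence of latent variables. *J. Amer. Statist. Assoc.* 114.

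Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Li, S., Cai, T. T. and Li, H. (2023). Transfer learning in large-scale Gaussian graphical models with false discovery rate control. *J. Amer. Statist. Assoc.* 118.

Meng, Z., Eriksson, B. and Hero, A. O. (2014). Learning latent variable Gaussian graphical models. *ICML*.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Peng, C. and Shen, X. (2026). Robust latent variable graphical models: Exact recovery and fundamental limits. arXiv:2610.27010.

Powers, R. T. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16.

Ren, Z. and Zhou, H. H. (2012). Discussion: Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40.

Vinyes, M. and Obozinski, G. (2018). Learning the effect of latent variables in Gaussian graphical models with unobserved variables. arXiv:1807.07754.

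Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Xu, P., Ma, J. and Gu, Q. (2017). Speeding up latent variable Gaussian graphical model estimation via nonconvex optimizations. arXiv:1702.08651.

Yin, J. and Li, H. (2011). A sparse conditional Gaussian graphical model for analysis of genetical genomics data. *Ann. Appl. Stat.* 5.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.

Yuan, X.-T. and Zhang, T. (2014). Partial Gaussian graphical model estimation. *IEEE Trans. Inform. Theory* 60.
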